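# The Capacity Loss of Nearest Neighbor Decoding over a Relative Entropy Ball with a Moment Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel, Molina and Guillén i Fàbregas give a penalty of order $\sqrt r$ for nearest neighbor decoding when the additive noise lies in a relative entropy ball of radius $r$ around a Gaussian estimate. We study what the best codebook can do with this decoder. No positive rate is achievable over the ball itself, so we also bound the $p$-th moment of the noise, $p>1$, by a fixed constant above its Gaussian value. For small $r$, we then determine the capacity loss up to constant factors, uniformly over signal-to-noise ratios (SNR) bounded away from zero. For $p=2$, the loss has order $\sqrt{r\log(1/r)}$ at fixed SNR and order $r^{1/3}$ at SNR above $r^{-1/3}$, while Gaussian codebooks lose a constant. The square-root law holds at fixed SNR if and only if $p>2$, in which case the constant of Patel *et al.* is exact. It holds uniformly in the SNR if and only if $p\ge4$. The converse applies to all codebooks and is matched by a multilevel superposition code.

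## I. Introduction

A receiver that trusts a Gaussian estimate of the noise decodes to the nearest codeword. If the estimate is wrong, this decoder is mismatched [4], and the transmitter can compensate only through its codebook.

Patel, Molina and Guillén i Fàbregas [1], [2] model a small estimation error by a relative entropy ball of radius $r$ around the estimate. For standard random coding ensembles they obtain worst-case penalties proportional to $\sqrt r$. Nearest neighbor decoding is their main continuous-alphabet example.

This paper asks how small the penalty can be made in that example when the codebook is arbitrary. The answer is governed by rare, large impulses, which cost almost nothing in relative entropy. An impulse pulls the decoder toward codewords with a large entry in the affected position. We show that a code close to capacity cannot avoid such codewords, and we construct codes that limit their effect to the smallest possible order.

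### A. Notation

Boldface letters denote vectors, and $\boldsymbol x_{\mathcal H}$ is the restriction of $\boldsymbol x$ to an index set $\mathcal H$. We write $\|\cdot\|$ for the Euclidean norm and $(x)_+=\max\{x,0\}$. Rates are in nats.

The variable $N$ is standard Gaussian, with density $\widehat W$ and tail function $\bar\Phi$. Relative entropy is $D(P\|P')$, relative Fisher information is $J(P\|P')=\mathbb E_P\|\nabla\log(P/P')\|^2$, and $\mathcal W_2$ is the quadratic Wasserstein distance. We write $f\asymp g$ if $f/g$ lies between two positive constants.

### B. Problem Setup

A codeword $\boldsymbol X$ is chosen uniformly from a codebook whose words satisfy $\|\boldsymbol x\|^2\le n\Gamma$. The receiver observes $\boldsymbol Y=\boldsymbol X+\boldsymbol Z$, where $\boldsymbol Z$ is i.i.d. with an unknown density $W$. The noise estimate is normalized to $\widehat W$, so $\Gamma$ is the estimated SNR. Counting ties as errors, the nearest neighbor decoder is correct exactly when

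$$\boldsymbol Z\cdot(\boldsymbol x'-\boldsymbol X)<\tfrac12\|\boldsymbol x'-\boldsymbol X\|^2\quad\text{for every other codeword }\boldsymbol x'.\tag{1}$$

For a class $\mathcal Z$ of noise densities, $C_{\rm NN}(\mathcal Z,\Gamma)$ is the supremum of the rates at which the average error probability $p_e$ of this decoder can be made to vanish uniformly over $\mathcal Z$. The benchmark is $C(\Gamma)\triangleq\frac12\log(1+\Gamma)$. The additive-noise ball of [1] is

$$\mathcal B(r)\triangleq\{W\colon D(\widehat W\|W)\le r\}.$$

### C. Overview of Achievable Rates

Lapidoth [3] showed that Gaussian i.i.d. and spherical ensembles achieve $C(\Gamma/\mathbb E[Z^2])$ with this decoder, and no more. The worst case over $\mathcal B(r)$ is given in [1, Sec. V-D] as

$$C(\Gamma)-\frac{\Gamma}{1+\Gamma}\sqrt r+o(\sqrt r).\tag{2}$$

The derivation replaces relative entropy by its chi-squared approximation. We show in Section II that this step fails for Gaussian estimates.

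For a $\mathcal W_2$ ball around a Gaussian, the worst noise is itself Gaussian [5]. Superposition coding is known to improve on standard ensembles under mismatch [6], [7].

### D. Overview of Converse Results

The converse in [3] concerns Gaussian ensembles. Pang and Zhang [8] show that under Cauchy noise, nearest neighbor decoding fails even for two i.i.d. random codewords. The upper bounds on mismatch capacity in [9], [10] cover all codebooks and use auxiliary memoryless channels. We know of no earlier bound that gives the orders found here.

### E. Contributions and Paper Outline

1) In Section II, we show that $C_{\rm NN}(\mathcal B(r),\Gamma)=0$ for every $r>0$, and we add a bound on the $p$-th moment.

2) In Section III, we determine the order of the resulting loss for every $p>1$, for small $r$ and SNR bounded away from zero. We also show that, for $p>2$ and fixed SNR, (2) is the capacity under nearest neighbor decoding.

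3) In Section IV, we give the converse, which holds for every codebook on a single impulsive channel.

4) In Section V, we construct codes that withstand Gaussian noise together with any perturbation of small $\ell_1$ norm.

Section VI concludes, and the Appendices contain the proofs.

## II. Small Mismatch: The Need for a Moment Constraint

If $\epsilon\le1-e^{-r}$, every mixture $(1-\epsilon)\widehat W+\epsilon W'$ belongs to $\mathcal B(r)$, whatever the density $W'$. The second moment is therefore unbounded on the ball, and Gaussian ensembles have worst-case rate zero. Other codebooks do no better.

**Proposition 1.** *For all $r,\Gamma>0$, the infimum of $C_{\rm NN}(W,\Gamma)$ over the densities $W\in\mathcal B(r)$ with all moments finite is zero.*

*Proof.* See Appendix B. ∎

Hence (2), and the nearest neighbor case of the rate expansions in [1, Th. 3], do not hold for the relative entropy ball. This does not affect the results of [1] for finite alphabets or chi-squared balls. Since finiteness of moments is not enough, we impose a uniform bound.

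**Definition 1.** For $p>1$ and $\Lambda>\mathbb E|N|^p$, let

$$\mathcal B_p(r)\triangleq\{W\in\mathcal B(r)\colon\mathbb E_W|Z|^p\le\Lambda\}.$$

The *capacity loss* is $\mathcal L_p(r,\Gamma)\triangleq C(\Gamma)-C_{\rm NN}(\mathcal B_p(r),\Gamma)$.

The bound $\Lambda$ stays fixed as $r\to0$, so it represents only coarse knowledge of the noise.

## III. Capacity Loss

The loss is described by the function

$$\Psi(\mu,\Gamma)\triangleq\min\left\{\mu\sqrt{\Gamma\log\Big(e+\frac1{\mu\Gamma^{3/2}}\Big)},\ \mu^{2/3}\right\}.\tag{3}$$

It is nondecreasing in $\mu$, while $\Psi/\mu$ is nonincreasing. Multiplying $\mu$ by a constant therefore changes $\Psi$ by at most a constant factor.

**Theorem 1.** *Fix $p>1$, $\Lambda>\mathbb E|N|^p$ and $\Gamma_0>0$. There is $r_0>0$ such that, for all $0<r\le r_0$ and $\Gamma\ge\Gamma_0$,*

$$\mathcal L_p(r,\Gamma)\asymp\sqrt r+\Psi\big(r^{1-1/p},\Gamma\big).\tag{4}$$

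*The number $r_0$ and the implied constants depend only on $p$, $\Lambda$ and $\Gamma_0$.*

*Proof.* Appendix E derives this from Theorems 3 and 4 below. ∎

**Theorem 2.** *Fix $p>2$, $\Lambda>\mathbb E|N|^p$ and $\Gamma>0$. As $r\to0$,*

$$\mathcal L_p(r,\Gamma)=\frac{\Gamma}{1+\Gamma}\sqrt r+o(\sqrt r).$$

*Proof.* See Appendix F. ∎

We make three comments on these results.

1) *Two thresholds.* Theorem 1 gives the following orders as $r\to0$.

| Moment order | Fixed $\Gamma$ | Supremum over $\Gamma\ge\Gamma_0$ |
|---|---|---|
| $1<p\le2$ | $r^{1-1/p}\sqrt{\log(1/r)}$ | $r^{2(p-1)/(3p)}$ |
| $2<p<4$ | $\sqrt r$ | $r^{2(p-1)/(3p)}$ |
| $p\ge4$ | $\sqrt r$ | $\sqrt r$ |

2) *Worst-case channels.* The first term of (4) is attained by Gaussian noise of slightly larger variance. The second comes from impulses with probability of order $r$ and amplitude of order $r^{-1/p}$.

3) *Non-additive channels.* Theorem 1 also holds for the class of memoryless channels in which $Y-x$ has a density in $\mathcal B_p(r)$ for each input $x$. This class contains the additive one, and the coupling in Appendix E applies to each symbol separately.

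### A. Example: Bounded Second Moment

Let $p=2$. For every $r>0$, the class contains an impulsive noise with $\mathbb E[Z^2]=\Lambda$. By [3], Gaussian ensembles achieve only $C(\Gamma/\Lambda)$, however small $r$ is.

The best codebooks do approach $C(\Gamma)$, but more slowly than (2):

$$\mathcal L_2(r,\Gamma)\asymp\sqrt{r\log(1/r)}\ \ \text{for fixed }\Gamma,\qquad\mathcal L_2(r,\Gamma)\asymp r^{1/3}\ \ \text{for }\Gamma\ge r^{-1/3}.$$

## IV. Converse for Impulsive Noise

Let $W_{\epsilon,a}$ be the density of $N+aS$, where $S$ is independent of $N$, equals $\pm1$ with probability $\epsilon/2$ each, and is zero otherwise.

**Theorem 3.** *For each $\Gamma_0>0$ there is $c>0$ such that, for all $\Gamma\ge\Gamma_0$, $0<\epsilon<1$ and $0<a\le1/\epsilon$,*

$$C_{\rm NN}(W_{\epsilon,a},\Gamma)\le C(\Gamma)-c\,\Psi(\epsilon a,\Gamma)+\sqrt\epsilon.$$

*Proof.* See Appendix C. ∎

1) *The role of the decoder.* The Shannon capacity of $W_{\epsilon,a}$ is at least $C(\Gamma)-H(S)$, because revealing $S$ adds at most $H(S)$ to the mutual information. A matched decoder thus loses only $O(\epsilon\log(1/\epsilon))$ on this channel.

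2) *The method.* We draw a rival codeword first and place the impulses on its extreme entries. Successive conditional quantiles, as in posterior matching [13], keep the impulses exactly i.i.d. We then couple the rival to the transmitted word by driving their two observation processes with one Brownian motion. Couplings of this kind are studied as joint stochastic localization in [12]. The two processes stay close because a good code has nearly the estimation error of a Gaussian input (see [11]). The resulting cost in the decoding metric is linear in the gap to capacity.

## V. Achievable Rates

**Theorem 4.** *Let $\Gamma,\mu>0$, $\omega\ge0$ and*

$$0<R<C(\Gamma)-\tfrac32\omega-80\,\Psi(\mu,\Gamma).$$

*There are codebooks of power at most $\Gamma$ and rate at least $R$ with the following property. With probability tending to one over $(\boldsymbol X,\boldsymbol N)$, the nearest neighbor decoder recovers $\boldsymbol X$ from $\boldsymbol X+\boldsymbol N+\boldsymbol e_1+\boldsymbol e_2$ simultaneously for all $\|\boldsymbol e_1\|_1\le\mu n$ and $\|\boldsymbol e_2\|\le\omega\sqrt n$.*

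*Proof.* See Appendix D. ∎

1) *Optimality.* Letting $\epsilon\to0$ with $\epsilon a=\mu/2$ in Theorem 3 shows that the term $\Psi$ has the best possible order for $\mu\le1$ and $\Gamma\ge\Gamma_0$.

2) *The construction.* The code is a tree whose level-$j$ clouds have $\ell_\infty$ diameter at most $4A_j$, with $A_j=2^jA$. Within such a cloud, $\boldsymbol e_1$ changes metric differences by at most $4\mu A_jn$. Protecting the smallest clouds costs rate $O(\mu A)$. The level above them with index $j$ costs only $O(\sqrt{\mu/A_j})$, so the total does not grow with the SNR. The clouds are defined by squared-cosine windows, familiar from the bounded normal mean problem [14].

## VI. Conclusion

We have found the order of the capacity loss of nearest neighbor decoding over a small relative entropy ball with a moment bound of order $p>1$, uniformly over SNRs bounded away from zero. At fixed SNR, the expansion (2) is exact for $p>2$, and no codebook attains it for $1<p\le2$. We have not determined the leading constant when the impulsive term dominates, nor the behavior when the SNR vanishes with $r$.

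## Appendix A: Standard Results

We use the following facts.

**(F1)** [17], [18]. Let $\boldsymbol X$ take finitely many values and let $\boldsymbol O_t=t\boldsymbol X+\boldsymbol B_t$, where $\boldsymbol B$ is an independent standard Brownian motion. Then $\boldsymbol O_t$ is a sufficient statistic for $\boldsymbol X$ given the path up to time $t$, and

$$I(\boldsymbol X;\boldsymbol O_t)=\tfrac12\int_0^t\mathbb E\|\boldsymbol X-\mathbb E[\boldsymbol X|\boldsymbol O_s]\|^2\,ds.$$

The innovation process $\boldsymbol O_t-\int_0^t\mathbb E[\boldsymbol X|\boldsymbol O_s]\,ds$ is a standard Brownian motion.

**(F2)** [19]. If $\Pi$ is Gaussian with covariance $\sigma^2\mathbf I$, then $D(P\|\Pi)\le\frac{\sigma^2}2J(P\|\Pi)$.

**(F3)** [19]. If $f$ is $\ell$-Lipschitz, then $\Pr[f(\boldsymbol N)>\mathbb Ef(\boldsymbol N)+d]\le e^{-d^2/(2\ell^2)}$ for $d>0$.

**(F4)** [20]. $\mathcal W_2^2(P,\widehat W)\le2D(P\|\widehat W)$.

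**(F5)** [21], [22, Cor. 20.13]. If $\Pi$ is Gaussian, $P$ has a smooth positive density, and $P,P'$ have finite second moments, then

$$D(P'\|\Pi)\ge D(P\|\Pi)-\mathcal W_2(P,P')\sqrt{J(P\|\Pi)}.$$

Auxiliary symbols are local to each appendix.

## Appendix B: Proof of Proposition 1

Let $Z=N+aS\tilde N$, where $\tilde N$ is standard Gaussian, $S$ is Bernoulli with parameter $\epsilon=1-e^{-r}$, and the three variables are independent. This noise lies in $\mathcal B(r)$ and has all moments finite.

Take codes of rate $R$ with $p_e\to0$. Fano's inequality and data processing give $I\triangleq I(\boldsymbol X;\boldsymbol X+\boldsymbol N)\ge nR-o(n)$. By (F1), the innovation at time one is a standard Gaussian vector whose expected inner product with $\boldsymbol X$ is $2I$. Hence $\mathbb E\max_{\boldsymbol x}\tilde{\boldsymbol N}\cdot\boldsymbol x\ge2I$, where the maximum is over the codebook.

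Since $\mathbb E[\boldsymbol Z|\tilde{\boldsymbol N}]=a\epsilon\tilde{\boldsymbol N}$ and $\mathbb E[\boldsymbol Z\cdot\boldsymbol X]=0$, Jensen's inequality gives

$$\mathbb E\max_{\boldsymbol x}\boldsymbol Z\cdot(\boldsymbol x-\boldsymbol X)\ge2a\epsilon I.$$

By (1), this maximum is at most $2n\Gamma$ when decoding is correct. It is always at most $2\sqrt{n\Gamma}\|\boldsymbol Z\|$, so the error event contributes $o(n)$ to its mean. Thus $R\le\Gamma/(a\epsilon)$, and we let $a\to\infty$. ∎

## Appendix C: Proof of Theorem 3

### I. Preliminaries

Put $\mu=\epsilon a$. The constants $c,c_1$ and a sufficiently small constant $\kappa>0$ depend only on $\Gamma_0$. Take any

$$\eta>\max\{C(\Gamma)-C_{\rm NN}(W_{\epsilon,a},\Gamma),\ \sqrt\epsilon\}.$$

Both entries of the maximum are nonnegative, so it suffices to prove $\eta\ge c\,\Psi(\mu,\Gamma)$. Since $\Psi\le1$, we may assume $\eta\le\min\{\kappa/4,\,C(\Gamma_0)/2\}$.

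Take codes with $p_e\to0$ at a fixed rate above $C(\Gamma)-\eta$. Dilating a codebook preserves (1), so we may assume $\mathbb E\|\boldsymbol X\|^2=n\Gamma$. Only this average power is used below. For large $n$, Fano's inequality and data processing give $I(\boldsymbol X;\boldsymbol X+\boldsymbol N)\ge n(C(\Gamma)-\eta)$.

Let $\boldsymbol O_t=t\boldsymbol X+\boldsymbol B_t$ and $v(t)=\Gamma/(1+\Gamma t)$. The linear estimate $v(t)\boldsymbol O_t$ of $\boldsymbol X$ has mean squared error $nv(t)$. By orthogonality,

$$g(t)\triangleq\mathbb E\|\mathbb E[\boldsymbol X|\boldsymbol O_t]-v(t)\boldsymbol O_t\|^2=nv(t)-\mathbb E\|\boldsymbol X-\mathbb E[\boldsymbol X|\boldsymbol O_t]\|^2.$$

Since $\int_0^1v(t)\,dt=2C(\Gamma)$, (F1) yields

$$\int_0^1g(t)\,dt\le2n\eta.\tag{5}$$

Choose $t_0\in[\frac12,1]$ with $g(t_0)\le4n\eta$, and define

$$\tau=\frac\eta\kappa,\qquad\Gamma'=v(\tau),\qquad\theta=\eta(1+\Gamma'),\qquad\gamma=\frac\eta{1+\Gamma'},\qquad\beta=\frac\epsilon\gamma.$$

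Then $\tau\le\frac14$ and $\Gamma'\ge\Gamma_0/(1+\Gamma_0)$. Using $\epsilon\le\eta^2$, we also have

$$\tfrac12\min\{\Gamma,\kappa/\eta\}\le\Gamma'\le\min\{\Gamma,\kappa/\eta\},\qquad\beta\le\theta\le2\kappa.\tag{6}$$

Form a set $\mathcal H$ by including each index with probability $\gamma$, independently of everything else. Let $\mathcal T$ be its complement, and put

$$F=(\mathcal H,\ \boldsymbol O_{t_0,\mathcal T},\ \boldsymbol O_{\tau,\mathcal H}).$$

The transmitted word and its rival will share $F$. The impulses will fall in $\mathcal H$, where $F$ contains only a weak observation.

### II. Placing the Impulses

**Lemma 1.** *There is a randomized function $\boldsymbol S\in\{-1,0,1\}^n$ of $(\boldsymbol X,F)$ with the following properties.*

*(i) Given $F$, we have $\boldsymbol S_{\mathcal T}=\boldsymbol 0$, and the $S_i$, $i\in\mathcal H$, are i.i.d. and equal $\pm1$ with probability $\beta/2$ each.*

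*(ii) $\mathbb E[\boldsymbol S\cdot\boldsymbol X]\ge\epsilon nA/2$, where $A=c_1\sqrt{\Gamma'\log(1/\theta)}$.*

*Proof.* Visit the indices $i\in\mathcal H$ in increasing order. Let $\nu_i$ be the conditional law of $X_i$ given $(F,\boldsymbol S_{<i})$, with quantile function $q_i$. Draw $\xi_i$ uniformly between $\nu_i((-\infty,X_i))$ and $\nu_i((-\infty,X_i])$. Given $(F,\boldsymbol S_{<i})$, the variable $\xi_i$ is uniform on $[0,1]$, and $X_i=q_i(\xi_i)$. Set

$$S_i=\mathbf 1\{\xi_i>1-\beta/2\}-\mathbf 1\{\xi_i<\beta/2\}.$$

This gives (i), and consequently

$$H(\boldsymbol S|F)\le\gamma n\beta\log(2e/\beta)\le2\gamma n\sqrt\theta\le2n\eta.\tag{7}$$

Moreover,

$$\mathbb E[S_iX_i|F,\boldsymbol S_{<i}]=\int_0^{\beta/2}\big(q_i(1-u)-q_i(u)\big)\,du\ge0.\tag{8}$$

To bound these quantiles, we show that the laws $\nu_i$ are on average close to Gaussian after smoothing. Put $s=t_0-\tau\in[\frac14,1]$ and

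$$\boldsymbol\Xi=(\boldsymbol O_{t_0,\mathcal H}-\boldsymbol O_{\tau,\mathcal H})/s=\boldsymbol X_{\mathcal H}+s^{-1/2}\boldsymbol N'.$$

Given $\mathcal H$, the vector $\boldsymbol N'$ is standard Gaussian and independent of $(\boldsymbol X,F,\boldsymbol S)$. Let $\Pi_i$ be Gaussian with mean $\ell_i=\Gamma'O_{\tau,i}$ and variance $w^2=\Gamma'+1/s$, and let $\Pi=\prod_{i\in\mathcal H}\Pi_i$.

The pair $(F,\boldsymbol\Xi)$ determines the sufficient statistic $\boldsymbol O_{t_0}$, and $1/v(t_0)=1/\Gamma'+s$. Differentiating the two densities gives

$$\nabla\log P_{\boldsymbol\Xi|F}(\boldsymbol\Xi)=s\big(\mathbb E[\boldsymbol X|\boldsymbol O_{t_0}]_{\mathcal H}-\boldsymbol\Xi\big),\qquad\nabla\log\Pi(\boldsymbol\Xi)=s\big(v(t_0)\boldsymbol O_{t_0,\mathcal H}-\boldsymbol\Xi\big).$$

Therefore $\mathbb EJ(P_{\boldsymbol\Xi|F}\|\Pi)=s^2\gamma g(t_0)$, and (F2) gives $\mathbb ED(P_{\boldsymbol\Xi|F}\|\Pi)\le2\gamma n\theta$.

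Conditioning also on $\boldsymbol S$ adds $I(\boldsymbol\Xi;\boldsymbol S|F)\le H(\boldsymbol S|F)$ to this divergence. Relative entropy to a product law is at least the sum of the marginal relative entropies. Dropping the conditioning on $\boldsymbol S_{\ge i}$ in the $i$-th term can only decrease its mean, by convexity. With (7), we obtain

$$\mathbb E\sum_{i\in\mathcal H}D\big(\nu_i*\mathcal N(0,1/s)\,\big\|\,\Pi_i\big)\le4\gamma n\sqrt\theta.\tag{9}$$

Call $i\in\mathcal H$ *good* if its term in (9) is at most $8\sqrt\theta$. This depends only on $(F,\boldsymbol S_{<i})$. By Markov's inequality, the expected number of good indices is at least $\gamma n/2$.

For a good index, Pinsker's inequality bounds the total variation between the two laws by $\delta=2\theta^{1/4}$. Define $z$ by $\bar\Phi(z)=3\delta$. Then $\Xi_i>\ell_i+wz$ has conditional probability at least $2\delta$. On the other hand, $\bar\Phi(z+2/z)\le e^{-2}\bar\Phi(z)<\delta$. It follows that

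$$\nu_i\big(\{x\colon x-\ell_i>(w-s^{-1/2})z-4/z\}\big)\ge\delta\ge\beta/2.$$

The same argument applies to the lower tail.

Now $w-s^{-1/2}\ge\Gamma'/(\sqrt{\Gamma'}+4)\ge c\sqrt{\Gamma'}$, and $z^2\sim\frac12\log(1/\theta)$ as $\theta\to0$. For small $\kappa$ and a suitable $c_1$, both tail thresholds are therefore at distance at least $A$ from $\ell_i$. So (8) is at least $\beta A$ for every good index. Summing, and using $\gamma\beta=\epsilon$, proves (ii). ∎

### III. Coupling the Rival to the Transmitted Word

**Lemma 2.** *There is a joint law of codewords $\boldsymbol X,\boldsymbol X'$ and a vector $\boldsymbol Y$ in which $(\boldsymbol X,\boldsymbol Y)$ is a transmission over $W_{\epsilon,a}$, and*

$$G\triangleq\tfrac12\|\boldsymbol Y-\boldsymbol X\|^2-\tfrac12\|\boldsymbol Y-\boldsymbol X'\|^2$$

*satisfies $\mathbb EG\ge n(\mu A/2-28\eta)$.*

*Proof.* Consider two laws for the codeword, $F$, $\boldsymbol S$ and the path $(\boldsymbol O_{t,\mathcal T})_{t_0\le t\le1}$.

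- Under the *rival law*, $\boldsymbol S$ is generated as in Lemma 1.
- Under the *true law*, $\boldsymbol S$ has the distribution in Lemma 1(i) and is conditionally independent of the rest given $F$.

The two laws agree on $(F,\boldsymbol S)$. They also agree once $\boldsymbol S$ is omitted.

Condition on $(F,\boldsymbol S)$. Let $\boldsymbol b(t,\cdot)$ and $\boldsymbol b'(t,\cdot)$ be the posterior means of the codeword on $\mathcal T$, as functions of the current observation, under the true and rival laws respectively. These functions are bounded and Lipschitz because the codebook is finite. Using a single Brownian motion $\bar{\boldsymbol B}$, solve

$$d\boldsymbol V_t=\boldsymbol b(t,\boldsymbol V_t)\,dt+d\bar{\boldsymbol B}_t,\qquad d\boldsymbol V'_t=\boldsymbol b'(t,\boldsymbol V'_t)\,dt+d\bar{\boldsymbol B}_t,$$

starting from $\boldsymbol V_{t_0}=\boldsymbol V'_{t_0}=\boldsymbol O_{t_0,\mathcal T}$. Both equations have unique strong solutions. By (F1), applied conditionally from time $t_0$, these solutions have the laws of the respective observation paths.

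Given the paths, draw $\boldsymbol X$ and $\boldsymbol X'$ from their respective posteriors at time one. Then $(\boldsymbol X,F,\boldsymbol S,\boldsymbol V)$ has the true law and $(\boldsymbol X',F,\boldsymbol S,\boldsymbol V')$ has the rival law. With fresh Gaussian noise $\boldsymbol N_{\mathcal H}$, put

$$\boldsymbol Y_{\mathcal T}=\boldsymbol V_1,\qquad\boldsymbol Y_{\mathcal H}=\boldsymbol X_{\mathcal H}+\boldsymbol N_{\mathcal H}+a\boldsymbol S_{\mathcal H}.$$

Since $\gamma\beta=\epsilon$, the noise $\boldsymbol Y-\boldsymbol X$ is i.i.d. with density $W_{\epsilon,a}$ and independent of $\boldsymbol X$. We split $G=G_{\mathcal H}+G_{\mathcal T}$ by coordinates.

*The coordinates in $\mathcal H$.* Here

$$G_{\mathcal H}=(\boldsymbol N_{\mathcal H}+a\boldsymbol S_{\mathcal H})\cdot(\boldsymbol X'-\boldsymbol X)_{\mathcal H}-\tfrac12\|(\boldsymbol X'-\boldsymbol X)_{\mathcal H}\|^2.$$

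The terms involving $\boldsymbol N_{\mathcal H}$ have mean zero, and so does $\boldsymbol S\cdot\boldsymbol X$. Lemma 1 bounds $\mathbb E[\boldsymbol S\cdot\boldsymbol X']$. Each of $\boldsymbol X_{\mathcal H}$ and $\boldsymbol X'_{\mathcal H}$ is at mean squared distance $\gamma n\Gamma'\le n\eta$ from $\Gamma'\boldsymbol O_{\tau,\mathcal H}$. Hence

$$\mathbb EG_{\mathcal H}\ge n(\mu A/2-2\eta).\tag{10}$$

*The coordinates in $\mathcal T$.* Write $\boldsymbol b_t,\boldsymbol b'_t$ for the drifts, and let $m(t)=\mathbb E\|\boldsymbol X_{\mathcal T}-\boldsymbol b_t\|^2$ and $m'(t)=\mathbb E\|\boldsymbol X'_{\mathcal T}-\boldsymbol b'_t\|^2$. All integrals below are over $[t_0,1]$.

Given $(F,\boldsymbol S)$, the paths of $\bar{\boldsymbol B}$ and $\boldsymbol V'$ up to time $t$ determine each other. Thus $\boldsymbol b'_t$ is the conditional mean of $\boldsymbol X'_{\mathcal T}$ given $(F,\boldsymbol S)$ and the past of both processes. Also, $(\mathcal H,\boldsymbol X,\boldsymbol V_1)$ and $(\mathcal H,\boldsymbol X',\boldsymbol V'_1)$ have the same law. Therefore

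$$\begin{aligned}\mathbb EG_{\mathcal T}&=\mathbb E[(\boldsymbol V_1-\boldsymbol V'_1)\cdot\boldsymbol X'_{\mathcal T}]=\int\mathbb E[(\boldsymbol b_t-\boldsymbol b'_t)\cdot\boldsymbol b'_t]\,dt\\&=-\tfrac12\int\mathbb E\|\boldsymbol b_t-\boldsymbol b'_t\|^2\,dt-\tfrac12\int(m-m')\,dt.\end{aligned}\tag{11}$$

By (F1) and (7), the last integral satisfies

$$\int(m-m')\,dt=2I(\boldsymbol X';\boldsymbol V'_1|F)-2I(\boldsymbol X';\boldsymbol V'_1|F,\boldsymbol S)\le2H(\boldsymbol S|F)\le4n\eta.\tag{12}$$

For the other integral, let $\boldsymbol f_t=\boldsymbol b_t-v(t)\boldsymbol V_t$ and $\boldsymbol f'_t=\boldsymbol b'_t-v(t)\boldsymbol V'_t$. Orthogonality gives $\mathbb E\|\boldsymbol f_t\|^2=(1-\gamma)nv(t)-m(t)$, and likewise with primes. Observing the whole path of $\boldsymbol O$ up to time $t$ can only reduce the estimation error, so $m(t)\ge(1-\gamma)(nv(t)-g(t))$. From (5) and (12),

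$$\int\mathbb E\|\boldsymbol f_t\|^2\,dt\le2n\eta,\qquad\int\mathbb E\|\boldsymbol f'_t\|^2\,dt\le6n\eta.$$

Set $\boldsymbol h_t=v(t)(\boldsymbol V_t-\boldsymbol V'_t)$. Since $dv/dt=-v^2$, we have $d\boldsymbol h_t/dt=v(t)(\boldsymbol f_t-\boldsymbol f'_t)$, with $\boldsymbol h_{t_0}=\boldsymbol 0$. As $v(t)\le2$ and $1-t_0\le\frac12$, the Cauchy–Schwarz inequality gives $\int\|\boldsymbol h_t\|^2dt\le\frac12\int\|\boldsymbol f_t-\boldsymbol f'_t\|^2dt$. Finally, $\boldsymbol b_t-\boldsymbol b'_t=\boldsymbol h_t+\boldsymbol f_t-\boldsymbol f'_t$, so

$$\int\mathbb E\|\boldsymbol b_t-\boldsymbol b'_t\|^2\,dt\le3\int\mathbb E\|\boldsymbol f_t-\boldsymbol f'_t\|^2\,dt\le48n\eta.$$

Thus (11) gives $\mathbb EG_{\mathcal T}\ge-26n\eta$. Adding (10) completes the proof. ∎

### IV. The Bound

We have $G\le0$ whenever decoding is correct, and $G\le\frac12\|\boldsymbol Z\|^2$ always. Hence $\mathbb EG\le\frac12(p_e\,\mathbb E\|\boldsymbol Z\|^4)^{1/2}=o(n)$. Lemma 2 now gives

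$$56\,\eta\ge c_1\mu\sqrt{\Gamma'\log(1/\theta)}.\tag{13}$$

If $\eta\Gamma\ge\kappa$, then (6) and (13) give $\eta^{3/2}\ge c\mu$, which suffices.

Otherwise, put $x=\eta\Gamma<\kappa$ and $u=\mu\Gamma^{3/2}$, so that

$$\Gamma\Psi(\mu,\Gamma)=\min\{u\sqrt{\log(e+1/u)},\ u^{2/3}\}.$$

Here $\Gamma'\ge\Gamma/2$, and $\theta\le x(1+1/\Gamma_0)\le\sqrt x$ for small $\kappa$. So (13) gives $x\ge cu\sqrt{\log(1/x)}$. Either $x\ge u^{2/3}$, or

$$\log(1/x)\ge\max\{1,\tfrac23\log(1/u)\}\ge\tfrac13\log(e+1/u).$$

In both cases $\eta\ge c\,\Psi(\mu,\Gamma)$. ∎

## Appendix D: Proof of Theorem 4

### I. Reduction to a Margin Condition

Let $P=\Gamma/(1+\omega)^2$, so that $C(P)\ge C(\Gamma)-\omega$. We construct codes of power at most $P$ such that, with probability tending to one, every difference $\boldsymbol d=\boldsymbol x'-\boldsymbol X$ to another codeword satisfies

$$\tfrac12\|\boldsymbol d\|^2-\boldsymbol N\cdot\boldsymbol d>n\big(\omega/2+\mu\|\boldsymbol d\|_\infty\big).\tag{14}$$

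This suffices. Indeed, $\boldsymbol e_1\cdot\boldsymbol d\le\mu n\|\boldsymbol d\|_\infty$ and $\boldsymbol e_2\cdot\boldsymbol d\le\frac\omega2(n+\|\boldsymbol d\|^2)$, so (14) implies (1) for the code dilated by $1+\omega$.

### II. The Labels

Fix $A>0$, and put $A_j=2^jA$ and $\lambda=e^{-A^2/(2\Gamma)}$. Let $X\sim\mathcal N(0,P)$, $Y=X+N$ and $Q=\mathcal N(0,1+P)$. Define integer labels $U_0,\dots,U_L$, conditionally independent given $X$ and independent of $N$, by

$$\Pr[U_j=k|X=x]=\cos^2\!\big(\tfrac\pi2(\psi_j(x)-k)\big)\,\mathbf 1\{|\psi_j(x)-k|\le1\},$$

where $\psi_j(x)=\operatorname{sgn}(x)(|x|/A_j-1)_+$.

Each value of $U_j$ confines $X$ to an interval of length at most $4A_j$. The Fisher information of $U_j$ about $x$ is $\pi^2A_j^{-2}\mathbf 1\{|x|>A_j\}$ for almost every $x$.

Let $V_j=(U_j,\dots,U_L)$ and $p_v(x)=\Pr[V_j=v|X=x]$. The ratio $P_{Y|V_j=v}(y)/Q(y)$ is proportional to

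$$\Pr[V_j=v|Y=y]=\mathbb E\,p_v(\rho y+\sqrt\rho\,N),\qquad\rho=\frac P{1+P}.$$

Differentiate in $y$ and apply the Cauchy–Schwarz inequality. Since Fisher information adds over conditionally independent labels, we get

$$\mathbb EJ(P_{Y|V_j}\|Q)\le\mathbb E\sum_v\frac{p_v'(X)^2}{p_v(X)}\le\pi^2\sum_{k\ge j}\frac{\Pr[|X|>A_k]}{A_k^2}\le\frac{4\pi^2\lambda}{3A_j^2}.$$

Take $L$ large enough that $\Pr[U_L=0]\ge\frac12$, and **condition on $U_L=0$ from now on**. We keep $Q$ unchanged. The labels now take finitely many values, and

$$J_j\triangleq\mathbb EJ(P_{Y|V_j}\|Q)\le27\lambda/A_j^2.\tag{15}$$

Also $\mathbb E[X^2]<P$, because the conditioning weight is nonincreasing and nonconstant in $|x|$. Lower semicontinuity of mutual information gives $I(X;Y)\to C(P)$ as $L\to\infty$.

### III. The Codebook

Let $V_{-1}=(X,V_0)$ and $I_j=I(V_j;Y|V_{j+1})$ for $-1\le j<L$. For $j\ge0$, define

$$D_j=\mathbb ED(P_{Y|V_j}\|Q),\qquad\Delta_j=\omega/2+4\mu A_j,\qquad d_j=4\sqrt{\mu A_j}.$$

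Then $\sum_{k\le j}I_k=I(X;Y|V_{j+1})$, and $I_j=D_j-D_{j+1}$ for $j\ge0$.

Fix $\zeta>0$. Start from the rates $R_{-1}=I_{-1}$ and $R_j=(I_j-d_j\sqrt{J_j}-\zeta)_+$ for $0\le j<L$. Remove a further total of $\Delta_0+\zeta$, exhausting $R_{-1}$ first, then $R_0$, and so on. Every level whose rate remains positive satisfies

$$\sum_{k\le j}R_k\le I(X;Y|V_{j+1})-\Delta_0-\zeta.\tag{16}$$

Generate a tree whose root is the constant sequence $\boldsymbol V_L$. Each node $\boldsymbol V_{j+1}$ has $\lfloor e^{nR_j}\rfloor$ independent children, drawn memorylessly from $P_{V_j|V_{j+1}}$. The leaves, at level $-1$, carry the codewords.

For a sequence $\boldsymbol v$ at level $j\ge0$, let $n_v$ count the occurrences of $v$. Let $\hat P_{\boldsymbol y|v}$ be the empirical law of $\boldsymbol y$ on those positions, and set

$$\varphi_j(\boldsymbol v,\boldsymbol y)^2=\sum_v\frac{n_v}n\,\mathcal W_2^2\big(\hat P_{\boldsymbol y|v},P_{Y|V_j=v}\big).$$

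As in [15], the triangle inequality makes $\varphi_j$ an $n^{-1/2}$-Lipschitz function of $\boldsymbol y$. Its mean tends to zero for i.i.d. pairs $(V_j,Y)$, by convergence of empirical laws in $\mathcal W_2$.

Call a leaf *regular* if:

- its codeword satisfies $\|\boldsymbol x\|^2\le nP$;
- the types of its label sequences $\boldsymbol v_j$ are within $\delta_n$ of $P_{V_j}$;
- $\mathbb E_{\boldsymbol N}\varphi_j(\boldsymbol v_j,\boldsymbol x+\boldsymbol N)\le\delta_n$ for all $j\ge0$.

If $\delta_n\to0$ slowly enough, a random leaf is regular with probability tending to one. The codebook consists of the regular leaves.

**Lemma 3.** *Let $\mathcal R_j(\boldsymbol v)=\{\boldsymbol y\colon\varphi_j(\boldsymbol v,\boldsymbol y)\le d_j+\delta_n\}$. Uniformly over regular leaves,*

$$\Pr[\boldsymbol x+\boldsymbol N\notin\mathcal R_j(\boldsymbol v_j)]\le e^{-nd_j^2/2},\tag{17}$$

$$Q^n(\mathcal R_j(\boldsymbol v_j))\le e^{-n(D_j-d_j\sqrt{J_j})+o(n)}.\tag{18}$$

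*The bound (18) requires only the condition on the type of $\boldsymbol v_j$.*

*Proof.* Inequality (17) follows from (F3). For (18) we use the convexity argument of [16]. Condition $Q^n$ on $\mathcal R_j(\boldsymbol v_j)$, and let $\nu_v$ be the mean of $\hat P_{\boldsymbol y|v}$ under this conditional law. Superadditivity and convexity of relative entropy give

$$-\log Q^n(\mathcal R_j(\boldsymbol v_j))\ge\sum_vn_vD(\nu_v\|Q).$$

Convexity of $\mathcal W_2^2$ gives $\sum_v\frac{n_v}n\mathcal W_2^2(\nu_v,P_{Y|V_j=v})\le(d_j+\delta_n)^2$. Apply (F5) to each pair $(P_{Y|V_j=v},\nu_v)$, and then the Cauchy–Schwarz inequality to the sum over $v$. Since $n_v/n\to P_{V_j}(v)$, this proves (18). ∎

### IV. Error Analysis

Transmit a uniformly chosen leaf and put $\boldsymbol Y=\boldsymbol X+\boldsymbol N$. Write $P(\boldsymbol y|\boldsymbol V_j)$ for the memoryless conditional density. With probability tending to one, for all $0\le j\le L$,

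$$\frac{P(\boldsymbol Y|\boldsymbol V_j)}{Q^n(\boldsymbol Y)}\le e^{n(D_j+\zeta/2)},\qquad\frac{\widehat W^n(\boldsymbol Y-\boldsymbol X)}{P(\boldsymbol Y|\boldsymbol V_j)}\ge e^{n(I(X;Y|V_j)-\zeta/2)}.\tag{19}$$

Consider a regular rival $\boldsymbol X'$ that shares the transmitted node at level $j+1$ but not the one at level $j$. This requires $R_j>0$. Its path is independent of $\boldsymbol Y$ given $\boldsymbol V_{j+1}$, and $\|\boldsymbol X'-\boldsymbol X\|_\infty\le4A_{j+1}$.

The left side of (14) is the log-likelihood ratio between $\boldsymbol X$ and $\boldsymbol X'$. So if (19) holds and the rival violates (14), then

$$P(\boldsymbol Y|\boldsymbol V_{j+1})\le e^{-n(I(X;Y|V_{j+1})-\Delta_{j+1}-\zeta/2)}\,\widehat W^n(\boldsymbol Y-\boldsymbol X').\tag{20}$$

There are three cases.

1) *$j=-1$.* Integrate (20) over the outputs that satisfy it, and sum over the rivals using (16). The probability is at most $e^{-n\zeta/2}$.

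2) *$j\ge0$ and $\boldsymbol Y\notin\mathcal R_j(\boldsymbol V'_j)$.* By (17), the same integral gains a factor $e^{-nd_j^2/2}$. Since $\Delta_{j+1}-d_j^2/2=\omega/2\le\Delta_0$, the union bound and (16) again give $e^{-n\zeta/2}$.

3) *$j\ge0$ and $\boldsymbol Y\in\mathcal R_j(\boldsymbol V'_j)$.* This event depends on the rival only through its level-$j$ node. There are at most $e^{nR_j}$ such nodes. By (18) and the first part of (19), the probability is at most

$$e^{n(R_j+D_{j+1}+\zeta/2-D_j+d_j\sqrt{J_j})+o(n)}\le e^{-n\zeta/2+o(n)}.$$

The number of levels does not depend on $n$. Hence some sequence of trees has a vanishing fraction of irregular leaves and satisfies (14) with probability tending to one.

### V. The Rate

By (15),

$$\sum_{j\ge0}d_j\sqrt{J_j}\le\frac{4\sqrt{27}}{1-2^{-1/2}}\sqrt{\frac{\mu\lambda}A}\le36\Big(\mu A+\frac\lambda{A^2}\Big).$$

The total rate is at least $I(X;Y)-\Delta_0-\sum_jd_j\sqrt{J_j}-(L+1)\zeta$. Taking $L$ large and then $\zeta$ small, we achieve every rate below

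$$C(\Gamma)-\tfrac32\omega-40\big(\mu A+A^{-2}e^{-A^2/(2\Gamma)}\big).$$

For $A^2=2\Gamma\log(e+1/(\mu\Gamma^{3/2}))$, the bracket is at most twice the first entry of (3). For $A=\mu^{-1/3}$, it is at most twice the second. ∎

## Appendix E: Proof of Theorem 1

### I. Lower Bound on the Loss

Gaussian noise of variance $1+x$, $x\ge0$, satisfies $D(\widehat W\|W)\le x^2/4$. For small $r$, the choice $x=2\sqrt r$ thus lies in $\mathcal B_p(r)$, and

$$\mathcal L_p(r,\Gamma)\ge C(\Gamma)-C\Big(\frac\Gamma{1+2\sqrt r}\Big)\ge c\sqrt r.\tag{21}$$

Next take $\epsilon=r/2$ and $a=\big(\Lambda^{1/p}-(\mathbb E|N|^p)^{1/p}\big)\epsilon^{-1/p}$. Then $D(\widehat W\|W_{\epsilon,a})\le-\log(1-\epsilon)\le r$, and Minkowski's inequality gives the moment bound. Since $\epsilon a\asymp r^{1-1/p}$, Theorem 3 yields

$$\mathcal L_p(r,\Gamma)\ge c\,\Psi(r^{1-1/p},\Gamma)-\sqrt r.$$

Together with (21), this proves the lower bound in (4).

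### II. Upper Bound on the Loss

Let $W\in\mathcal B_p(r)$ with $r\le\frac14$. Relative entropy dominates the squared Hellinger distance, so $\int(W^{1/2}-\widehat W^{1/2})^2\le r$. On the set $\{W>4\widehat W\}$ the integrand is at least $W/4$. Hence $\delta\triangleq\int(W-4\widehat W)_+\le4r$.

Define the density $W'=\min\{W,4\widehat W\}+\delta\widehat W$. Bounding relative entropy by the chi-squared distance gives

$$D(W'\|\widehat W)\le\mathbb E_{\widehat W}\big[(\min\{W/\widehat W,4\}-1)^2\big]\le9\int(W^{1/2}-\widehat W^{1/2})^2\le9r.$$

By (F4), $Z'\sim W'$ can be coupled to $N$ so that $\mathbb E(Z'-N)^2\le18r$.

We can further couple $Z\sim W$ to $Z'$ so that they agree outside an event of probability $\delta$, on which $Z'$ is standard Gaussian. Hölder's inequality gives

$$\mathbb E|Z-Z'|\le\Lambda^{1/p}\delta^{1-1/p}+\delta\le\mu/2,\qquad\mu\triangleq2(\Lambda^{1/p}+1)(4r)^{1-1/p}.$$

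Since $W'\le5\widehat W$, the moments $\mathbb E|Z-Z'|^p$ and $\mathbb E(Z'-N)^4$ are bounded over the class. The weak law of large numbers therefore holds uniformly. With probability tending to one, uniformly in $W$,

$$\|\boldsymbol Z-\boldsymbol Z'\|_1\le\mu n,\qquad\|\boldsymbol Z'-\boldsymbol N\|\le5\sqrt{rn}.$$

Theorem 4 with $\omega=5\sqrt r$ gives the upper bound in (4). ∎

## Appendix F: Proof of Theorem 2

Expanding the first inequality in (21) gives the lower bound on the loss.

For the upper bound, let $A=\log(1/r)$ and let $X,X'$ be independent with law $\mathcal N(0,\Gamma)$ conditioned on $[-A,A]$. Let $Q_A$ be the density of $X+N$, and define

$$i(x,y)=\log\frac{\widehat W(y-x)}{Q_A(y)},\qquad g(z)=\mathbb E\,i(X,X+z).$$

We have $i(x,x+z)=-\log\mathbb E\exp\big(z(X'-x)-\frac12(X'-x)^2\big)$. This function is $2A$-Lipschitz in $z$ and has absolute value at most $2A|z|+2A^2$.

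### I. One Codebook for the Whole Class

Fix $\zeta>0$, and let $R=\inf_W\mathbb E_Wg(Z)-6\zeta$, with the infimum over $\mathcal B_p(r)$. We show that $R$ is achievable. Draw the codebook i.i.d. from the law of $X$.

Round the noise to multiples of $\zeta/(2A)$. This changes $g$ by at most $\zeta$, and changes the difference between the two sides of (1) by at most $n\zeta$. Call a rounded sequence $\boldsymbol z$ *admissible* if $\|\boldsymbol z\|^2\le Kn$ and $\sum_kg(z_k)\ge n(R+4\zeta)$. Since $p>2$, for a large constant $K$ the rounded noise is admissible with probability tending to one, uniformly in $W$.

Fix an admissible $\boldsymbol z$. By Hoeffding's inequality, the transmitted word has total score $\sum_ki(X_k,X_k+z_k)\ge n(R+3\zeta)$, except with exponentially small probability. Since $\mathbb Ee^{i(X',y)}=1$, the probability that some rival scores above $n(R+\zeta)$ is at most $e^{-n\zeta}$. The remaining margin covers the rounding, and maximizing the score is nearest neighbor decoding.

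There are only $(n+1)^{O(\sqrt n)}$ admissible types, and the rounded noise is uniform on its type class. Hence a single codebook works for all admissible types. Discarding the vanishing fraction of words that violate the power constraint proves that $R$ is achievable.

### II. The Worst-Case Rate

With $Q=\mathcal N(0,1+\Gamma)$, we have $Q_A\le Q/(1-2\bar\Phi(A/\sqrt\Gamma))$. It follows that

$$\mathbb Eg(N)=C(\Gamma)-D(Q_A\|Q)-\frac{\Gamma-\mathbb E[X^2]}{2(1+\Gamma)}=C(\Gamma)-o(r).$$

The bound $Q_A\le(2\pi)^{-1/2}$ and Jensen's inequality give $-z^2/2\le g(z)\le\Gamma$. As $r\to0$,

$$g(z)\to C(\Gamma)+\frac{\Gamma(1-z^2)}{2(1+\Gamma)}.$$

By dominated convergence, $f=g-\mathbb Eg(N)$ satisfies $\mathbb Ef(N)^2\to V\triangleq\Gamma^2/(2(1+\Gamma)^2)$, and $\mathbb E|f(N)|^3$ stays bounded.

Put $\lambda=\sqrt{2r/V}$ and $\tilde f=\max\{f,-1/(2\lambda)\}$. For positive $h$, Jensen's inequality gives $\mathbb E\log h(N)\le D(\widehat W\|W)+\log\mathbb E_Wh(Z)$. Take $h=1+\lambda\tilde f$, and use $\log(1+x)\ge x-x^2/2-|x|^3$ for $x\ge-\frac12$. Since $\mathbb E\tilde f(N)\ge0$ and $|\tilde f|\le|f|$, we obtain

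$$\mathbb E_W\tilde f(Z)\ge-\frac{\lambda V}2(1+o(1))-\frac r\lambda=-\frac\Gamma{1+\Gamma}\sqrt r-o(\sqrt r).$$

Finally, because $p>2$,

$$\mathbb E_W[\tilde f(Z)-f(Z)]\le(2\lambda)^{p-1}\mathbb E_W|f(Z)|^p=O\big(r^{(p-1)/2}A^{2p}\big)=o(\sqrt r).$$

Both estimates are uniform over $\mathcal B_p(r)$, which proves the theorem. ∎
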